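\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Extrapolated Gibbs Search for Discontinuous Simulation Optimization with an Asymptotically Homogeneous Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a budget of $N$ noisy simulations, global search methods that tolerate discontinuous objectives guarantee an optimality gap of order $N^{-1/2}$ at best. Faster rates and central limit theorems for the optimal value have relied on smoothness. We obtain both for objectives that may be discontinuous at every point except the optimum. We assume sub-Gaussian noise and a unique interior optimum, around which the gap grows with unknown powers along unknown axes. We also assume that the gap has an expansion in homogeneous functions, with relative remainder of order $\gamma>0$. These functions are unknown and need only be measurable and locally bounded. If the smallest growth power is $\beta_-\ge1$, we prove that the minimax expected gap has exact order $N^{-(1+\beta_-\gamma)/(2+2\gamma)}$. For quadratic growth, this is the Polyak--Tsybakov rate of smooth, strongly concave optimization. The algorithm that attains it uses $\gamma$ and a bound on the size of the expansion. A tuning-free version attains it in probability, up to logarithmic factors. For all positive growth powers, including corners and cusps, and noise variance bounded away from zero, a second tuning-free algorithm gives asymptotic confidence intervals for the optimal value that are valid uniformly over the class. If the noise variance is continuous at the optimum, they are asymptotically as short as those of an oracle that spends the whole budget there.
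\end{abstract}

\section{Introduction}\label{sec:intro}

In simulation optimization, one maximizes an expected performance measure that can be observed only through noisy runs of a model. A study usually has two goals: to recommend a design, and to report the best achievable performance with an error bar. With finitely many designs, the first goal is ranking and selection and the second is estimation of a maximum mean \citep{zhang2024}. With continuous designs, what can be achieved depends on the assumptions placed on the response surface.

For smooth surfaces, both goals are well understood. Suppose that the objective is strongly concave and has smoothness of order $s>2$. Then stochastic approximation attains an optimality gap of order $N^{-(s-1)/s}$ from $N$ simulations, and this order is optimal \citep{fabian1967,chen1988,polyak1990,akhavan2020}. Since the gap is $o(N^{-1/2})$, simulations near the recommended design estimate the optimal value with negligible bias. Root-$N$ estimators and central limit theorems under smoothness and curvature conditions are given by \citet{mokkadem2007}, \citet{belitser2012}, \citet{wu2022} and \citet{lian2025}.

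Simulation models need not produce continuous surfaces, however. Our starting point is the work of \citet{wang2025}, who argue that assumptions should concern only the optimality gap. They prove that their Regular Tree Search consistently estimates both the optimal point and the optimal value, under conditions on the growth of the tree and without global continuity. They give no rates, and they observe in experiments that the value estimate suffers from selection bias.

Optimistic tree search supplies rates under assumptions of a similar kind \citep{bubeck2011,valko2013,grill2015,bartlett2019}. At a fixed noise level, the gap is of order $N^{-1/(2+d_0)}$ up to logarithms, where $d_0\ge0$ is the near-optimality dimension. \citet{sunkara2025} study how to learn the partition for multi-index objectives. Recent minimax analyses of non-convex problems include \citet{du2026} and, under global smoothness, \citet{paquier2026} and \citet{zheng2026}. The tree search bounds are never better than $N^{-1/2}$. They therefore leave room for a bias as large as the standard error, which obstructs the usual confidence interval.

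This raises the question of whether the conclusions of the smooth theory can be obtained from conditions on the gap alone. We show that they can. The property we use is that the gap, when magnified around an interior optimum, approaches a limiting shape at a polynomial rate. The shape may be an arbitrary measurable function between two multiples of a power law. For the classes defined in Section~\ref{sec:problem}, with smallest growth power $\beta_-$, remainder order $\gamma>0$ and sub-Gaussian noise, we prove three results.
\begin{enumerate}
\item For $\beta_-\ge1$, the minimax expected gap has exact order $N^{-(1+\beta_-\gamma)/(2+2\gamma)}$. This is faster than $N^{-1/2}$ whenever $\beta_->1$. The upper bound requires no knowledge of the growth powers, their axes or the shape. In particular, the rate $N^{-(s-1)/s}$ needs an expansion only along rays from the optimum, with no regularity across rays.
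\item For all positive growth powers and nondegenerate noise, the optimal value has a uniformly asymptotically normal estimator. Its asymptotic variance is the noise variance at the optimum, provided the noise variance is continuous there. This holds even for $\beta_-=1$, where no algorithm has a gap that is uniformly $o(N^{-1/2})$.
\item Two-sided growth bounds alone, with sufficiently loose constants, give neither conclusion.
\end{enumerate}
To our knowledge, neither positive result was known for objectives of this generality. The closest function class we know of is that of \citet{lee2016}. They optimize measurable star-convex functions, which may also vary arbitrarily across rays, but from essentially exact evaluations.

Our algorithms combine several existing ideas. The mean of a Gibbs distribution tends to the optimal point as the temperature falls \citep{pincus1968}, and we track this mean by moment matching, as in model-based search \citep{rubinstein1999,hu2007}. We remove the effect of noise on the weights with the Poisson estimator \citep{wagner1987,beskos2006}. We then extrapolate to zero temperature by a variant of regularized vector extrapolation \citep{anderson1965,scieur2016}. Its analysis uses a commuting-filter argument from adaptive signal recovery \citep{harchaoui2015}. \citet{bach2021} extrapolates soft maxima in a different setting.

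For the optimal value, we use the power law of the level-set volumes, in the spirit of \citet{dehaan1981}, together with a soft maximum \citep[cf.][]{chen2023} and honest sample splitting \citep{wager2018,wang2025}. The additional step is to take the soft maximum over averages on simplices. This preserves the scaling law of the objective and removes the need to estimate it at individual points.

Section~\ref{sec:problem} states the assumptions. Section~\ref{sec:path} develops the Gibbs path and its extrapolation, and Section~\ref{sec:search} gives the algorithms. Section~\ref{sec:analysis} contains the main theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

Let $\cX=[0,1]^d$ and let $\mu:\cX\to\R$ be a Borel function with maximizer $x^*$. A simulation at $x$ returns
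\[
Y(x)=\mu(x)+\epsilon(x).
\]
Given the past, the noise has a distribution that depends only on $x$, with mean zero and variance $\sigma^2(x)$. An algorithm may choose up to $N$ design points sequentially and may randomize. We write $\mu^*=\mu(x^*)$ for the optimal value and $\Delta(x)=\mu^*-\mu(x)$ for the optimality gap. Norms are Euclidean or spectral unless indicated otherwise, and $|S|$ is the volume of a set $S\subset\R^d$.

Growth around the optimum is described by powers $\bm\beta=(\beta_1,\dots,\beta_d)\in(0,\infty)^d$, with minimum $\beta_-$ and maximum $\beta_+$. Put
\[
\rho(y)=\max_i|y_i|^{\beta_i},\qquad Q_r=\{y:\rho(y)\le r\},\qquad D_t=\mathrm{diag}(t^{1/\beta_1},\dots,t^{1/\beta_d}).
\]
A function $G$ on $\R^d$ is \emph{homogeneous of order $a$} if $G(D_ty)=t^aG(y)$ for all $t>0$ and all $y$. For example, $\rho$ is homogeneous of order one. Fix $L\ge4$ and $\gamma>0$.

\begin{assumption}\label{as:noise}
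For all $x\in\cX$ and $z\in\R$, $\E[e^{z\epsilon(x)}]\le e^{z^2C_{\rm sg}^2/2}$.
\end{assumption}

\begin{assumption}\label{as:growth}
The point $x^*$ is at distance at least $1/L$ from the boundary of $\cX$, and $|\mu^*|\le L$. There is a matrix $M$ with $\|M\|,\|M^{-1}\|\le L$ such that
\[
L^{-1}\rho(y)\le\Delta(x^*+My)\le L\rho(y)\qquad\text{for all }y\in\cY:=M^{-1}(\cX-x^*).
\]
\end{assumption}

\begin{assumption}\label{as:expansion}
There are an integer $0\le J\le L$, exponents $\gamma_0=0$ and $\gamma_1,\dots,\gamma_J\in[1/L,\gamma)$, and Borel functions $G_j$, homogeneous of order $1+\gamma_j$, with $|G_j|\le L\rho^{1+\gamma_j}$ and $G_0\ge\rho/L$, such that
\[
\frac1{|Q_r|}\int_{Q_r\cap\cY}\Big|\Delta(x^*+My)-\sum_{j=0}^JG_j(y)\Big|\,dy\le Lr^{1+\gamma}\qquad\text{for all }r>0.
\]
\end{assumption}

Let $\cF(\bm\beta,\gamma,L)$ be the class of functions that satisfy Assumptions~\ref{as:growth} and~\ref{as:expansion}. Let $\cF(\bm\beta,0,L)$ be the class defined by Assumption~\ref{as:growth} alone. The objects $x^*$, $M$, $\gamma_j$ and $G_j$ vary within a class. None of our algorithms is given these objects or $\bm\beta$.

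Assumption~\ref{as:growth} permits any number of local maxima and jumps. When $\beta_-\ge1$, it implies the two gap conditions of \citet{wang2025}. These are that $\Delta(x)\le C\|x-x^*\|$, and that $\Delta$ is bounded away from zero outside each neighborhood of $x^*$. For a bounded function with the latter property and an interior optimum, it is enough to check our assumptions near $x^*$ and then enlarge $L$.

With $J=0$, Assumption~\ref{as:expansion} says that the magnified gap $t^{-1}\Delta(x^*+MD_ty)$ converges to $G_0(y)$ in local mean, at rate $t^\gamma$. The further terms play the role of a Taylor expansion, but they need not be polynomials or even continuous.

Throughout, $c$ and $C$ are positive constants that depend only on $d,\bm\beta,\gamma,L$ and $C_{\rm sg}$. They may change from line to line, and a subscript marks any further dependence.

\section{The Gibbs Path}\label{sec:path}

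Since derivatives are unavailable, we work with integrals of the objective.

\begin{definition}
For $k\ge0$, let $\lambda_k=2^k$. The \textbf{Gibbs distribution at level $k$} has density proportional to $e^{\lambda_k\mu(x)}$ on $\cX$. Its mean is $g_k$ and its covariance matrix is $\Gamma_k$. The sequence $(g_k)$ is the \textbf{Gibbs path}.
\end{definition}

The size and shape of this distribution are described by the matrix $T_k=MD_{1/\lambda_k}$. Unless the objective is nearly symmetric, the error $g_k-x^*$ may be comparable to the spread of the distribution. The next lemma shows that a fixed linear filter removes most of this error. Set
\[
q_0=\lceil d(L+1)^{L\gamma}\rceil .
\]

\begin{lemma}\label{lem:path}
(a) Under Assumption~\ref{as:growth}, for all $k\ge0$,
\[
\|T_k^{-1}(g_k-x^*)\|\le C,\qquad cI\preceq T_k^{-1}\Gamma_kT_k^{-\top}\preceq CI .
\]
(b) If Assumption~\ref{as:expansion} also holds, there are points $u_k\in\R^d$ and real weights $p^*_0,\dots,p^*_{q_0}$, with $\sum_jp_j^*=1$ and $\|p^*\|_1\le C$, such that for all $k\ge0$,
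\[
\|T_k^{-1}(g_k-u_k)\|\le C\lambda_k^{-\gamma},\qquad \sum_{j=0}^{q_0}p_j^*u_{k+j}=x^* .
\]
\end{lemma}

The value of $q_0$ is a crude bound. When $J=0$, the proof shows that it can be replaced by $d$.

To estimate $g_k$, we need the weights $e^{\lambda_k\mu(x)}$. Exponentiating a sample mean would introduce a bias that depends on the unknown noise distribution at $x$. The Poisson estimator avoids this bias.

\begin{lemma}\label{lem:poisson}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:growth} hold, and let $\lambda\ge1$. Let $\tau$ be Poisson with mean $\lambda^2$, independent of the replications $Y_1(x),Y_2(x),\dots$, and put
\begin{equation}\label{eq:W}
W_\lambda(x)=\prod_{i=1}^{\tau}\Big(1+\frac{Y_i(x)}\lambda\Big).
\end{equation}
Then $\E[W_\lambda(x)]=e^{\lambda\mu(x)}$, and $\E[W_\lambda(x)^\nu]\le C_\nu e^{\nu\lambda\mu(x)}$ for every even $\nu\ge2$.
\end{lemma}

The filter $p^*$ is unknown. We replace it by a filter of small norm that makes the observed path nearly constant.

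\begin{definition}\label{def:extrap}
Fix points $z_0,\dots,z_{2q}\in\R^d$, a norm $\|\cdot\|_\circ$ and a penalty $\eta>0$. For $p\in\R^{q+1}$ and $0\le i\le q$, write $z_i[p]=\sum_{j=0}^qp_jz_{i+j}$. Let $\hat p$ solve the convex program
\[
\min_{p:\ \sum_jp_j=1}\ \Big\{\max_{0\le i\le q}\|z_i[p]-z_0[p]\|_\circ+\eta\|p\|_1\Big\},
\]
with ties broken by least Euclidean norm. The \textbf{extrapolated point} is $z_0[\hat p]$.
\end{definition}

\begin{lemma}\label{lem:extrap}
Suppose that $\|z_i-u_i\|_\circ\le\delta$ for $0\le i\le2q$. Suppose also that some $p^*\in\R^{q+1}$ with $\sum_jp_j^*=1$ satisfies $\sum_jp^*_ju_{i+j}=x^*$ for $0\le i\le q$. Then
\[
\|z_0[\hat p]-x^*\|_\circ\le2\|p^*\|_1^2\,\eta\,(1+\delta/\eta)^2 .
\]
\end{lemma}

The lemma does not require $\hat p$ to be close to $p^*$. Hence the exponents in the expansion never have to be estimated, and they may be arbitrarily close to one another.

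\section{Extrapolated Gibbs Search}\label{sec:search}

Algorithm~\ref{alg:track} estimates the Gibbs path by importance sampling. The proposal at each level is fitted to the previous level, so its shape adjusts to the unknown axes and powers. We use the multivariate Cauchy distribution with location $m$ and scale matrix $\Sigma$. Its density $\phi_{m,\Sigma}(x)$ is proportional to $(1+\|\Sigma^{-1/2}(x-m)\|^2)^{-(d+1)/2}$.

\begin{algorithm}[htbp]
\caption{Tracking the Gibbs path}\label{alg:track}
\begin{algorithmic}[1]
\REQUIRE Budget $N$ and depth $K\ge1$ with $4^K\le N/8$.
\STATE Let $m_0$ be the center of $\cX$ and let $\Sigma_0=I$.
\FOR{$k=1,\dots,K$}
\STATE Draw $n_k=\lfloor N2^{-K-k-2}\rfloor$ independent points $X_i$ from $\phi_{m_{k-1},\Sigma_{k-1}}$.
\STATE Put $w_i=W_{\lambda_k}(X_i)/\phi_{m_{k-1},\Sigma_{k-1}}(X_i)$ if $X_i\in\cX$, using fresh draws in \eqref{eq:W}. Put $w_i=0$ otherwise.
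\STATE Put $m_k=\sum_iw_iX_i/\sum_iw_i$ and $\Sigma_k=\sum_iw_i(X_i-m_k)(X_i-m_k)^\top/\sum_iw_i$.
\ENDFOR
\RETURN $(m_k,\Sigma_k)_{k\le K}$. The run stops and \emph{fails} if it would exceed $N$ simulations, if some $\sum_iw_i\le0$, or if some $\Sigma_k$ is not positive definite.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:search} extrapolates the last few means. The depth $K$ acts as a bandwidth. Relative to the spread of the last Gibbs distribution, the sampling error has order $2^K/\sqrt N$ and the remaining bias has order $2^{-K\gamma}$.

\begin{algorithm}[htbp]
\caption{Extrapolated Gibbs Search}\label{alg:search}
\begin{algorithmic}[1]
\REQUIRE Budget $N$, order $q\ge1$ and depth $K>2q$ with $4^K\le N/8$.
\STATE Run Algorithm~\ref{alg:track} with budget $N$ and depth $K$.
\STATE Let $\tilde x$ be the extrapolated point of $m_{K-2q},\dots,m_K$, with norm $\|\Sigma_K^{-1/2}\cdot\|$ and penalty $\eta=2^K/\sqrt N$.
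\RETURN $\hat x=\tilde x$. If the run failed or $\tilde x\notin\cX$, return the center of $\cX$.
\end{algorithmic}
\end{algorithm}

The inputs $K$ and $q$ can be removed by the method of \citet{lepski1990}. From now on, let
\[
\ell=\lceil\log_2N\rceil,\qquad N_0=\lfloor N/\ell\rfloor .
\]
The \emph{tuning-free search} sets $q=\lceil\log\log\ell\rceil$. It runs Algorithm~\ref{alg:search} with budget $N_0$ once for each $K>2q$ such that $\eta_K:=2^K/\sqrt{N_0}\le1/\ell$. From the point $\tilde x$ and the matrix $\Sigma_K$ of that run, it forms the ellipsoid
\[
\mathcal B_K=\{x:\|\Sigma_K^{-1/2}(x-\tilde x)\|\le\ell\eta_K\},
\]
with $\mathcal B_K=\R^d$ if the run failed. It finds the smallest $K$ for which $\cX\cap\bigcap_{K'\ge K}\mathcal B_{K'}$ is nonempty and returns a point of that set. If there is no such $K$, it returns the center of $\cX$.

We now turn to the optimal value. For $v=(v_0,\dots,v_d)\in(\R^d)^{d+1}$, let $S_v$ be the simplex with these vertices. When $|S_v|>0$, write $\langle f\rangle_v$ for the average of a function $f$ over $S_v$. Algorithm~\ref{alg:value} estimates a truncated version of
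\[
\log\int|S_v|^2e^{\lambda_k\langle\mu\rangle_v}\,dv .
\]
Linear maps send simplices to simplices. As a result, this quantity is close to $\lambda_k\mu^*$ plus an affine function of $k$, whatever $M$, $\bm\beta$ and $G_0$ are. A second difference in $k$ then isolates $\mu^*$. The three levels are spaced widely, so that only the highest contributes to the asymptotic variance.

\begin{algorithm}[htbp]
\caption{Estimating the optimal value}\label{alg:value}
\begin{algorithmic}[1]
\REQUIRE Budget $N$.
\STATE Let $K$ be the largest integer with $2^K\le\sqrt N\,\ell^{-2d-5}$, and let $b=\lceil\log_2\ell\rceil$.
\STATE Run Algorithm~\ref{alg:track} with budget $N_0$ and depth $K$.
\FOR{$k=K-2b,\ K-b,\ K$}
\STATE Put $E_k=\{x\in\cX:\|\Sigma_k^{-1/2}(x-m_k)\|\le\ell\}$ and $\cV_k=\{v\in E_k^{d+1}:|S_v|\ge\ell^{-2d-3}|E_k|\}$.
\STATE \emph{Pilot sample.} Simulate once at each of $N_0$ independent uniform points of $E_k$. Let $\bar Y_v$ be the mean response over the points in $S_v$, or $0$ if there are none.
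\STATE Put $\tilde Z_k=\int_{\cV_k}|S_v|^2e^{\lambda_k\bar Y_v}dv$. Let $\tilde\Pi_k$ have density $|S_v|^2e^{\lambda_k\bar Y_v}/\tilde Z_k$ on $\cV_k$.
\STATE \emph{Main sample.} Let $n=N-6N_0$ if $k=K$, and $n=N_0$ otherwise. Independently for $i\le n$, draw $v^i$ from $\tilde\Pi_k$, draw $X_i$ uniformly from $S_{v^i}$, and simulate once at $X_i$ to obtain $Y_i$.
\STATE Put $\hat F_k=\log\tilde Z_k+\lambda_kn^{-1}\sum_{i=1}^n(Y_i-\bar Y_{v^i})$.
\ENDFOR
\RETURN The sample variance $\hat\sigma^2$ of the main responses at level $K$, and
\[
\hat\mu=\frac{\hat F_K-2\hat F_{K-b}+\hat F_{K-2b}}{\lambda_K-2\lambda_{K-b}+\lambda_{K-2b}} .
\]
If a step fails or is undefined, return $\hat\mu=0$ and $\hat\sigma=1$.
\end{algorithmic}
\end{algorithm}

The two samples are honest: the pilot sample decides where to simulate, and the independent main sample corrects the resulting selection bias. Computing $\tilde Z_k$ and sampling from $\tilde\Pi_k$ use only stored data. The total number of simulations is at most $N$.

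\section{Convergence Analysis}\label{sec:analysis}

We first show that Algorithm~\ref{alg:track} follows the Gibbs path. This needs only the growth condition.

\begin{lemma}\label{lem:track}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:growth} hold, and let $\eta=2^K/\sqrt N$. There is an event $A$ on which Algorithm~\ref{alg:track} does not fail and, for $0\le k\le K$,
\begin{equation}\label{eq:good}
\|T_k^{-1}(m_k-x^*)\|\le C,\qquad cI\preceq T_k^{-1}\Sigma_kT_k^{-\top}\preceq CI .
\end{equation}
With $\Theta=\max_{1\le k\le K}\|T_k^{-1}(m_k-g_k)\|$, for every even $\nu\ge2$,
\[
\P(A^c)\le C_\nu\eta^\nu,\qquad\E[\1_A\Theta^\nu]\le C_\nu\eta^\nu .
\]
\end{lemma}

Without extrapolation, \eqref{eq:good} bounds the gap at $m_K$ by $C2^{-K}$ for large $K$, which cannot be smaller than order $N^{-1/2}$. The next theorem quantifies the gain from extrapolation. Define
\[
\kappa=\frac{1+\beta_-\gamma}{2+2\gamma},\qquad\kappa'=\frac{\gamma+1/\beta_+}{2+2\gamma}.
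\]

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:noise} holds and $\gamma>0$. Run Algorithm~\ref{alg:search} with a fixed order $q\ge q_0$ and with the smallest $K$ such that $2^{K(1+\gamma)}\ge\sqrt N$. Then, for all $N\ge C_q$ and all $\mu\in\cF(\bm\beta,\gamma,L)$,
\[
\E[\Delta(\hat x)]\le C_qN^{-\kappa},\qquad\E\|\hat x-x^*\|\le C_qN^{-\kappa'} .
\]
\end{theorem}

There is no logarithmic factor in these bounds, although $\bm\beta$ and $M$ are unknown. If $\gamma$ and $L$ are unknown as well, the loss is at most logarithmic, with a guarantee in probability.

\begin{theorem}\label{thm:adaptive}
Suppose that Assumption~\ref{as:noise} holds. For every $\bm\beta$, $\gamma>0$ and $L$, the output $\hat x$ of the tuning-free search satisfies
\[
\sup_{\mu\in\cF(\bm\beta,\gamma,L)}\P\Big(\Delta(\hat x)>C(\log N)^{\beta_-+\kappa}N^{-\kappa}\Big)\to0 .
\]
\end{theorem}

Our second main result concerns the optimal value. Let $\Phi$ be the standard normal distribution function.

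\begin{theorem}\label{thm:value}
Suppose that Assumption~\ref{as:noise} holds and that $\sigma(x)\ge\sigma_0>0$ on $\cX$. For every $\bm\beta\in(0,\infty)^d$, $\gamma>0$ and $L$, Algorithm~\ref{alg:value} satisfies
\[
\sup_{\mu\in\cF(\bm\beta,\gamma,L)}\ \sup_{z\in\R}\ \Big|\P\Big(\frac{\sqrt N(\hat\mu-\mu^*)}{\hat\sigma}\le z\Big)-\Phi(z)\Big|\to0 .
\]
If $\mu$ belongs to this class and $\sigma$ is continuous at $x^*$, then $\hat\sigma\to\sigma(x^*)$ in probability and
\[
\sqrt N(\hat\mu-\mu^*)\Rightarrow\mathcal N(0,\sigma^2(x^*)).
\]
\end{theorem}

Thus $\hat\mu\pm\Phi^{-1}(1-\alpha/2)\hat\sigma/\sqrt N$ has asymptotic coverage $1-\alpha$, uniformly over the class. The limit law is that of the mean of $N$ replications at $x^*$ itself.

The last theorem shows that these results are optimal, and that Assumption~\ref{as:expansion} cannot be dropped. Part (a) is a two-point bound. Its quadratic case is classical \citep{chen1988,polyak1990}.

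\begin{theorem}\label{thm:lower}
Let the noise be standard normal, let $\gamma\ge0$, and write $\cF=\cF(\bm\beta,\gamma,L)$. The following statements hold for all algorithms, including those that know $\bm\beta$, $\gamma$ and $L$.

(a) If $\beta_-\ge1$, then for all $N\ge C$ and every output $\hat x\in\cX$,
\[
\sup_{\mu\in\cF}\E[\Delta(\hat x)]\ge cN^{-\kappa},\qquad\sup_{\mu\in\cF}\E\|\hat x-x^*\|\ge cN^{-\kappa'} .
\]

(b) Suppose that $\sqrt N(\hat\mu-\mu^*)\Rightarrow\mathcal N(0,V)$ uniformly over $\cF$. Then $V\ge1$. If $\gamma=0$, then also $V\ge n^d/4$ for every positive integer $n$ with $2(2n)^{\beta_+}\le L$.
\end{theorem}

For $\beta_-\ge1$ and $\gamma>0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} identify the minimax gap as $N^{-\kappa}$ up to constants. Since
\[
\kappa=\frac12+\frac{(\beta_--1)\gamma}{2+2\gamma},
\]
the order $N^{-1/2}$ can be beaten in this range of $\beta_-$ exactly when $\beta_->1$ and $\gamma>0$. For the value, any $\gamma>0$ gives the oracle variance. With $\gamma=0$, the variance of a uniformly normal estimator must grow without bound with $L$.

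\section{Examples}\label{sec:examples}

In each example, $\mu$ is bounded, $x^*$ is interior, $\Delta$ is bounded away from zero outside each neighborhood of $x^*$, and $L$ is sufficiently large.

\textbf{Smooth optima.} Suppose that $\mu$ has H\"older smoothness $s>2$ near $x^*$, with a nonsingular Hessian there. Taylor's formula gives the assumptions with $\beta_i=2$ and $\gamma=(s-2)/2$, so $\kappa=(s-1)/s$. The negative Rastrigin function used by \citet{wang2025} is covered for every $s$, after rescaling its domain.

\textbf{The same rate without continuity.} Let $s\ge3$ be an integer. Suppose that, uniformly over unit vectors $u$,
\[
\Delta(x^*+ru)=h_2(u)r^2+\dots+h_{s-1}(u)r^{s-1}+O(r^s),
\]
where the $h_j$ are bounded Borel functions and $\inf h_2>0$. Then again $\kappa=(s-1)/s$. For instance, let $d\ge2$ and $\Delta(x^*+ru)=(1+\1_U(u))r^2$, where both $U$ and its complement meet every spherical cap in positive measure. This function is discontinuous at every point other than $x^*$, and remains so after any change on a null set.

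\textbf{A curved jump.} Let $d=2$, $y=x-x^*$ and $\Delta(x)=\|y\|^2(1+\1\{y_2>y_1^2\})$. Take $G_0(y)=\|y\|^2(1+\1\{y_2>0\})$. The two functions differ by $O(r)$ on a fraction $O(r^{1/2})$ of $Q_r$. Hence the assumptions hold with $\gamma=1/2$, and the expected gap is $O(N^{-2/3})$.

\textbf{Unknown axes and powers.} Let $\Delta(x)=|y_1|^{3/2}+y_2^4$, where $y$ is an unknown rotation of $x-x^*$. The assumptions hold for every $\gamma$. The tuning-free search has gap $O_P(N^{-3/4+\varepsilon})$ for every $\varepsilon>0$.

\textbf{Corners and cusps.} The ridge $\Delta=|y_1|+y_2^2$ has $\beta_-=1$. The cusp $\Delta=h(y/\|y\|)\sqrt{\|y\|}$, with $h$ Borel and bounded between positive constants, has $\beta_-=1/2$. Theorem~\ref{thm:value} applies to both.

\section{Conclusion}\label{sec:conclusion}

The fast rates and the normal inference of smooth simulation optimization extend to objectives with an asymptotically homogeneous interior optimum, with no continuity elsewhere. Extrapolating the Gibbs path gives the exact minimax order of the gap when all growth powers are at least one. A soft maximum over simplices gives efficient confidence intervals for all positive growth powers.

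The results are asymptotic and count only simulations. We have not controlled the dependence of the constants on $d$ and $L$. The logarithmic margins in Algorithm~\ref{alg:value} were chosen to simplify the proof, and they require very large budgets. We make no claim about practical performance at moderate budgets. Boundary optima and multiple optima lie outside our assumptions.

\appendix
\section{Proof of Theorems and Lemmas}

For $0<t\le1$, define
\[
\cY_t=D_t^{-1}\cY,\qquad\Delta_t(y)=t^{-1}\Delta(x^*+MD_ty),\qquad I_t(\psi)=\int_{\cY_t}\psi(y)e^{-\Delta_t(y)}\,dy .
\]
By \emph{level-$k$ coordinates} we mean $y=T_k^{-1}(x-x^*)$, and we then take $t=1/\lambda_k$. Assumption~\ref{as:growth} implies that $|\mu|\le C$ and that
\begin{equation}\label{eq:env}
\{y:\|y\|\le L^{-2}\}\subset\cY_t,\qquad\rho/L\le\Delta_t\le L\rho\quad\text{on }\cY_t .
\end{equation}
Under Assumption~\ref{as:expansion}, put $H_t=\sum_{j=1}^Jt^{\gamma_j}G_j$. Applying that assumption on $Q_{tr}$ and changing variables gives
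\begin{equation}\label{eq:rem}
\int_{Q_r\cap\cY_t}|\Delta_t-G_0-H_t|\,dy\le Lt^\gamma r^{1+\gamma}|Q_r|\qquad\text{for all }r>0 .
\end{equation}
The volume $|Q_r|$ is a constant times a power of $r$.

\subsection{Proof of Lemma \ref{lem:path}}
\begin{proof}
(a) In level-$k$ coordinates, the Gibbs density is $e^{-\Delta_t}/I_t(1)$ on $\cY_t$. By \eqref{eq:env}, $c\le I_t(1)\le C$. The density is therefore at most $Ce^{-\rho/L}$, which bounds its first and second moments. It is at least $c$ on a fixed ball, which bounds its variance from below in every direction.

(b) When $t\rho\le1$, we have $|H_t|\le L^2\rho\,(t\rho)^{1/L}$. Choose a constant $c_0\in(0,1]$ such that $Q_{c_0}\subset\cY$ and $L^2c_0^{1/L}\le1/(2L)$. On $Q_{c_0/t}\subset\cY_t$, each of $\Delta_t$, $G_0$ and $G_0+H_t$ is then at least $\rho/(2L)$.

Let $\psi$ be $1$ or a coordinate of $y$. By \eqref{eq:env}, the part of $I_t(\psi)$ outside $Q_{c_0/t}$ is $O(e^{-c/t})$, and hence $O(t^\gamma)$. Inside this box,
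\[
|e^{-\Delta_t}-e^{-G_0-H_t}|\le e^{-\rho/(2L)}|\Delta_t-G_0-H_t| .
\]
Apply \eqref{eq:rem} on $Q_1$ and on the shells $Q_r\setminus Q_{r-1}$, $r=2,3,\dots$. Replacing $\Delta_t$ by $G_0+H_t$ changes the integral by at most
\[
Ct^\gamma\sum_{r\ge1}r^Ce^{-(r-1)/(2L)}=O(t^\gamma).
\]
Next, with $n=\lceil L\gamma\rceil$, Taylor's formula gives, on the same box,
\[
\Big|e^{-G_0-H_t}-e^{-G_0}\sum_{i=0}^{n-1}\frac{(-H_t)^i}{i!}\Big|\le e^{-\rho/(2L)}|H_t|^n\le Ct^\gamma\rho^{n+\gamma}e^{-\rho/(2L)} .
\]
This error also contributes $O(t^\gamma)$.

Let $\cE$ be the set of numbers below $\gamma$ that are sums of the $\gamma_j$, with repetition allowed. It contains $0$. Each such sum has at most $L\gamma$ nonzero summands, so $\cE$ has at most $(L+1)^{L\gamma}$ elements. Expand the powers of $H_t$ and extend each integral to $\R^d$, at a further cost of $O(e^{-c/t})$. We obtain
\[
I_t(\psi)=\sum_{a\in\cE}\alpha_a(\psi)t^a+O(t^\gamma),\qquad|\alpha_a(\psi)|\le C,\qquad\alpha_0(1)=\int e^{-G_0}\ge c .
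\]
Every nonzero element of $\cE$ is at least $1/L$. For small $t$, we may thus expand $1/I_t(1)$ as a geometric series and stop after $n$ terms. A sum of elements of $\cE$ either lies in $\cE$ or is at least $\gamma$. Hence there are vectors $\omega_a$, with $\|\omega_a\|\le C$, such that
\[
T_k^{-1}(g_k-x^*)=\frac{I_t(y)}{I_t(1)}=\sum_{a\in\cE}2^{-ka}\omega_a+O(2^{-k\gamma}).
\]
The remaining bounded range of $k$ is covered by enlarging the constant.

Define $u_k=x^*+T_k\sum_a2^{-ka}\omega_a$. As a function of $k$, $u_k-x^*$ is a sum of vector-valued geometric sequences with ratios $\theta_{a,i}=2^{-a-1/\beta_i}\le2^{-1/\beta_+}<1$. Let $p^*$ be the coefficient vector of the polynomial
\[
\prod_{a\in\cE}\prod_{i=1}^d\frac{z-\theta_{a,i}}{1-\theta_{a,i}},
\]
padded with zeros if necessary. This polynomial has degree at most $q_0$, equals $1$ at $z=1$, and vanishes at each ratio. Therefore $\sum_jp_j^*=1$ and $\sum_jp_j^*u_{k+j}=x^*$. Finally, $\|p^*\|_1\le(2/(1-2^{-1/\beta_+}))^{q_0}$.
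\end{proof}

\subsection{Proof of Lemma \ref{lem:poisson}}
\begin{proof}
If $V_1,V_2,\dots$ are i.i.d., integrable and independent of $\tau$, then $\E[\prod_{i\le\tau}V_i]=\exp\{\lambda^2(\E V_1-1)\}$. Taking $V_i=(1+Y_i(x)/\lambda)^\nu$ gives
\[
\E[W_\lambda(x)^\nu]=\exp\Big\{\nu\lambda\mu(x)+\sum_{j=2}^\nu\binom\nu j\lambda^{2-j}\E[Y(x)^j]\Big\}.
\]
The sum is empty for $\nu=1$. In general it is at most $C_\nu$, because $\lambda\ge1$, $|\mu|\le C$ and the noise is sub-Gaussian.
\end{proof}

\subsection{Proof of Lemma \ref{lem:extrap}}
\begin{proof}
Write $B=\|p^*\|_1$ and $R(p)=\max_i\|z_i[p]-z_0[p]\|_\circ$. For $0\le i\le q$, we have $\|z_i[p^*]-x^*\|_\circ\le B\delta$. Thus $R(p^*)\le2B\delta$, and the optimality of $\hat p$ gives
\[
R(\hat p)+\eta\|\hat p\|_1\le B(2\delta+\eta).
\]
Interchanging two finite sums shows that
\[
\sum_{i=0}^qp_i^*\,z_i[\hat p]=\sum_{j=0}^q\hat p_j\,z_j[p^*].
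\]
Both filters sum to one. So the left side is within $BR(\hat p)$ of $z_0[\hat p]$, and the right side is within $B\delta\|\hat p\|_1$ of $x^*$. It follows that
\[
\|z_0[\hat p]-x^*\|_\circ\le B\big(R(\hat p)+\delta\|\hat p\|_1\big)\le B^2\max\{1,\delta/\eta\}(2\delta+\eta)\le2B^2\eta(1+\delta/\eta)^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:track}}
\begin{proof}
The Poisson counts can be drawn in advance. Their total is Poisson with mean $\sum_kn_k4^k\le N/2$, so it exceeds $N$ with probability at most $e^{-cN}$. This is at most $C_\nu\eta^\nu$, since $\eta\ge N^{-1/2}$. We analyze the algorithm without the budget cap and remove this event at the end.

We construct decreasing events $A_k$ on which \eqref{eq:good} holds up to level $k$. Since $T_0=M$, we can take $A_0$ to be the sure event. Condition on the first $k-1$ levels, and suppose that $A_{k-1}$ holds. The matrix $T_k^{-1}T_{k-1}=D_2$ and its inverse are bounded. Hence the proposal, in level-$k$ coordinates, has a density $\phi$ with
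\[
\phi(y)\ge c(1+\|y\|)^{-d-1}.
\]

Let $y^i=T_k^{-1}(X_i-x^*)$. Up to a common positive factor, the weights $w_i$ equal
\[
w_i'=\1\{y^i\in\cY_t\}\,e^{-\lambda_k\mu^*}W_{\lambda_k}(X_i)/\phi(y^i).
\]
For each monomial $\psi$ of degree at most two, Lemma~\ref{lem:poisson} and \eqref{eq:env} give, conditionally,
\[
\E[w_i'\psi(y^i)]=I_t(\psi),\qquad\E|w_i'\psi(y^i)|^\nu\le C_\nu\int|\psi|^\nu\phi^{1-\nu}e^{-\nu\rho/L}\,dy\le C_\nu .
\]
Let $\Xi_k=\max_\psi|n_k^{-1}\sum_iw_i'\psi(y^i)-I_t(\psi)|$. The Marcinkiewicz--Zygmund inequality for i.i.d.\ averages yields
\begin{equation}\label{eq:Xi}
\E[\1_{A_{k-1}}\Xi_k^\nu]\le C_\nu n_k^{-\nu/2}.
\end{equation}

In level-$k$ coordinates, the pair $(g_k,\Gamma_k)$ is a rational function of the numbers $I_t(\psi)$, whose denominators are powers of $I_t(1)\ge c$. The pair $(m_k,\Sigma_k)$ is the same function of the empirical averages. So there is a constant $c_1>0$ such that, on $A_k:=A_{k-1}\cap\{\Xi_k\le c_1\}$, the sum of the weights is positive and
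\[
\|T_k^{-1}(m_k-g_k)\|+\|T_k^{-1}(\Sigma_k-\Gamma_k)T_k^{-\top}\|\le C\Xi_k .
\]
For $c_1$ small enough, Lemma~\ref{lem:path}(a) now gives \eqref{eq:good} at level $k$. The constants in this step come only from \eqref{eq:env} and that lemma, so they do not grow with $k$.

Finally, $4^K\le N/8$ implies $n_k\ge2^{K-k}\eta^{-2}/8$, and hence $\sum_kn_k^{-\nu/2}\le C_\nu\eta^\nu$. Let $A$ be the intersection of $A_K$ with the event that the Poisson total is at most $N$. Summing \eqref{eq:Xi} over $k$ bounds $\E[\1_A\Theta^\nu]$. The same sum and Markov's inequality bound $\P(A^c)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
First consider any admissible $K$ and any $q\ge q_0$ for which $\eta=2^K/\sqrt N\ge2^{-K\gamma}$. On the event $A$ of Lemma~\ref{lem:track}, the norms $\|\Sigma_K^{-1/2}\cdot\|$ and $\|T_K^{-1}\cdot\|$ agree up to constant factors. For $K-2q\le k\le K$, we have $\|T_K^{-1}T_k\|\le2^{2q/\beta_-}$ and $\lambda_k^{-\gamma}\le2^{2q\gamma}\eta$. Lemma~\ref{lem:path}(b) therefore gives
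\[
\|\Sigma_K^{-1/2}(m_k-u_k)\|\le C^q(\Theta+\eta).
\]
Apply Lemma~\ref{lem:extrap}, with $p^*$ padded by zeros, and write $\tilde y=T_K^{-1}(\tilde x-x^*)$. On $A$, we obtain $\|\tilde y\|\le C^q\eta(1+\Theta/\eta)^2$. By Lemma~\ref{lem:track}, for every even $\nu\ge2$,
\begin{equation}\label{eq:key}
\E[\1_A\|\tilde y\|^\nu]\le C_\nu C^{q\nu}\eta^\nu .
\end{equation}

For the depth in the theorem, $2^K$ has order $N^{1/(2+2\gamma)}$, and $2^{-K\gamma}\le\eta\le2N^{-\gamma/(2+2\gamma)}$. If $\tilde x\notin\cX$, then $\|\tilde y\|\ge L^{-2}$. Hence, by Lemma~\ref{lem:track} and \eqref{eq:key}, the event $A\cap\{\tilde x\in\cX\}$ fails with probability at most $C_{\nu,q}\eta^\nu$. Both losses are bounded and $\gamma>0$, so this event contributes less than the claimed bounds when $\nu$ is large.

On $A\cap\{\tilde x\in\cX\}$, we have
\begin{equation}\label{eq:gap}
\Delta(\hat x)\le L2^{-K}\max_i|\tilde y_i|^{\beta_i},\qquad\|\hat x-x^*\|\le L2^{-K/\beta_+}\|\tilde y\| .
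\end{equation}
By \eqref{eq:key}, Jensen's inequality and $\eta\le1$, the expectations over this event are at most $C_q2^{-K}\eta^{\beta_-}$ and $C_q2^{-K/\beta_+}\eta$. These have orders $N^{-\kappa}$ and $N^{-\kappa'}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adaptive}}
\begin{proof}
There are at most $\ell$ runs, so the budget is respected. Let $K^*$ be the smallest integer with $2^{K^*(1+\gamma)}\ge\sqrt{N_0}$. For large $N$, this is one of the depths used, and $q\ge q_0$.

Every depth $K\ge K^*$ satisfies $\eta_K\ge2^{-K\gamma}$. Apply Lemma~\ref{lem:track} and \eqref{eq:key} with $\nu=2$, and then Markov's inequality. With probability at least $1-C^q\ell^{-2}$, the event $A$ of that run holds and $x^*\in\mathcal B_K$. By a union bound, this is true for all depths $K\ge K^*$ with probability at least $1-C^q/\ell$. This tends to one, because $C^q$ is bounded by a power of $\log\ell$.

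On that event, the intersection that starts at $K^*$ contains $x^*$. So the selected index is at most $K^*$, and both $\hat x$ and $x^*$ lie in $\mathcal B_{K^*}$. By \eqref{eq:good}, $\|T_{K^*}^{-1}(\hat x-x^*)\|\le C\ell\eta_{K^*}$, which is below one for large $N$. As in \eqref{eq:gap},
\[
\Delta(\hat x)\le C2^{-K^*}(\ell\eta_{K^*})^{\beta_-}\le C\ell^{\beta_-}N_0^{-\kappa}\le C\ell^{\beta_-+\kappa}N^{-\kappa}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}
\begin{proof}
All order symbols in this proof are uniform over the class. Put $\eta=\lambda_K/\sqrt N$, so that
\[
\tfrac12\ell^{-2d-5}<\eta\le\ell^{-2d-5}.
\]
Since $2^K/\sqrt{N_0}\to0$, the event $A$ of Lemma~\ref{lem:track} has probability tending to one. Condition on an outcome of Algorithm~\ref{alg:track} in $A$.

Fix one of the three levels $k$, and write $\lambda=\lambda_k$ and $t=1/\lambda$. Then $t\le\ell^CN^{-1/2}$. By \eqref{eq:good}, the ellipsoid that defines $E_k$ shrinks to $x^*$ and lies inside $\cX$ for large $N$. In level-$k$ coordinates, it is a set $E'$ with
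\begin{equation}\label{eq:window}
\{\|y\|\le c\ell\}\subset E'\subset\{\|y\|\le C\ell\}.
\end{equation}
Define
\[
Z_k=\int_{\cV_k}|S_v|^2e^{\lambda\langle\mu\rangle_v}\,dv .
\]

\textbf{The scaling law.} We claim that
\begin{equation}\label{eq:scaling}
\log Z_k=\lambda_k\mu^*+(d+3)\log|\det T_k|+\log\zeta+O(\eta/\ell),
\end{equation}
where $\zeta=\int_{(\R^d)^{d+1}}|S_v|^2e^{-\langle G_0\rangle_v}dv$ does not depend on $k$.

For a nondegenerate simplex, choose a vertex $v_j$ and a coordinate $i$ that maximize $|v_{j,i}|^{\beta_i}$. The points whose $j$th barycentric coordinate is at least $3/4$ fill a fraction $4^{-d}$ of $S_v$. They satisfy $|y_i|\ge|v_{j,i}|/2$. Since the boxes $Q_r$ are convex, it follows that
\begin{equation}\label{eq:simplex}
c\max_j\rho(v_j)\le\langle G_0\rangle_v\le L\max_j\rho(v_j).
\end{equation}
In particular, $c\le\zeta\le C$ and $\int e^{-\langle G_0\rangle_v}dv\le C$.

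Let $\cV'$ be the image of $\cV_k$ in level-$k$ coordinates. The change of variables contributes $d+1$ factors $|\det T_k|$, and the squared volume contributes two more. Thus
\[
Z_k=e^{\lambda\mu^*}|\det T_k|^{d+3}\int_{\cV'}|S_v|^2e^{-\langle\Delta_t\rangle_v}\,dv .
\]
Both $\Delta_t$ and $G_0$ are nonnegative. By \eqref{eq:rem}, \eqref{eq:window} and the bounds on the $G_j$, for $v\in\cV'$,
\[
|S_v|\,\big|e^{-\langle\Delta_t\rangle_v}-e^{-\langle G_0\rangle_v}\big|\le\int_{E'}|\Delta_t-G_0|\,dy\le\ell^Ct^{\min\{\gamma,1/L\}} .
\]
Replacing $\Delta_t$ by $G_0$ therefore changes the integral over $\cV'$ by $O(N^{-c})$.

It remains to extend the integral to all $v$. By \eqref{eq:window} and \eqref{eq:simplex}, simplices with a vertex outside $E'$ contribute $O(\exp(-c\ell^{\beta_-}))$. The other omitted simplices have $|S_v|<\ell^{-2d-3}|E'|\le C\ell^{-d-3}$, so they contribute $O(\ell^{-2d-6})$. All three errors are $O(\eta/\ell)$, which proves \eqref{eq:scaling}. This also shows that $\cV_k$ has positive measure for large $N$.

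\textbf{The pilot sample.} Let $\Pi$ have density $|S_v|^2e^{\lambda\langle\mu\rangle_v}/Z_k$ on $\cV_k$. It does not depend on the pilot sample. Put
\[
\xi_v=\lambda(\bar Y_v-\langle\mu\rangle_v),\qquad\chi=\int(e^{\xi_v}-1)^2\,d\Pi(v),\qquad\bar n=N_0\ell^{-2d-3}.
\]
Note that $\lambda^2/\bar n\le C\eta^2\ell^{2d+4}\le C\eta/\ell$.

Fix $v\in\cV_k$. The number $n_v$ of pilot points in $S_v$ is binomial with mean at least $\bar n$, so $\P(n_v<\bar n/2)\le e^{-\bar n/8}$. Given $n_v\ge1$, these points are i.i.d.\ uniform on $S_v$. Their responses have mean $\langle\mu\rangle_v$, and they are sub-Gaussian by Assumption~\ref{as:noise}, the bound $|\mu|\le C$ and Hoeffding's lemma. Jensen's inequality gives $\E[e^{\xi_v}\mid n_v]\ge1$, and therefore
\[
\E[(e^{\xi_v}-1)^2\mid n_v]\le\E[e^{2\xi_v}\mid n_v]-1\le e^{C\lambda^2/n_v}-1 .
\]
For every value of $n_v$, including zero, the left side is at most $e^{C\lambda^2}$. Hence
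\[
\E[(e^{\xi_v}-1)^2]\le C\lambda^2/\bar n+e^{C\lambda^2-\bar n/8}\le C\eta/\ell .
\]
By Fubini's theorem and Markov's inequality, $\chi=O_P(\eta/\ell)$.

Let $\vartheta=\int e^{\xi}d\Pi=\tilde Z_k/Z_k$. Then $|\vartheta-1|\le\sqrt\chi$ and $d\tilde\Pi_k/d\Pi=e^\xi/\vartheta$. Suppose that $\chi\le1/4$, which holds with probability tending to one. Relative entropy is at most the chi-square divergence, so
\begin{equation}\label{eq:KL}
0\le\int\xi\,d\tilde\Pi_k-\log\vartheta=\KL(\tilde\Pi_k\|\Pi)\le\frac{\mathrm{Var}_\Pi(e^\xi)}{\vartheta^2}\le4\chi .
\end{equation}
The elementary inequality $\xi^2e^\xi\le(e^\xi-1)^2$ also gives $\int\xi^2d\tilde\Pi_k\le2\chi$.

\textbf{The main sample.} Condition on the pilot sample as well. Let $\epsilon_i=Y_i-\mu(X_i)$, and let $\bar\epsilon_k$ be the average of these noises. Then
\[
\lambda(Y_i-\bar Y_{v^i})=\lambda\epsilon_i+U_i,\qquad U_i=\lambda\big(\mu(X_i)-\langle\mu\rangle_{v^i}\big)-\xi_{v^i}.
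\]
The $U_i$ are i.i.d.\ with mean $-\int\xi\,d\tilde\Pi_k$. By \eqref{eq:env} and \eqref{eq:window}, $0\le\lambda\Delta\le C\ell^{\beta_+}$ on $E_k$, so $\E[U_i^2]\le C\ell^{2\beta_+}$. The average of the $U_i$ thus differs from its mean by $O_P(\ell^{\beta_+}N_0^{-1/2})=o_P(\eta)$. Using $\log\tilde Z_k=\log Z_k+\log\vartheta$ and \eqref{eq:KL}, we obtain
\begin{equation}\label{eq:F}
\hat F_k=\log Z_k+\lambda_k\bar\epsilon_k+o_P(\eta).
\end{equation}

\textbf{Combining the levels.} The function $k\mapsto\log|\det T_k|$ is affine, so its second difference is zero. At the two lower levels, $\lambda_k\le\lambda_K/\ell$ and $\bar\epsilon_k=O_P(\sqrt{\ell/N})$, so $\lambda_k\bar\epsilon_k=o_P(\eta)$. The denominator of $\hat\mu$ is $\lambda_K(1-2^{-b})^2=\lambda_K(1+o(1))$. Equations \eqref{eq:scaling} and \eqref{eq:F} now give
\[
\sqrt N(\hat\mu-\mu^*)=(1+o(1))\sqrt N\,\bar\epsilon_K+o_P(1).
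\]

Given the earlier data, $\bar\epsilon_K$ is the average of $N-6N_0=N(1-o(1))$ i.i.d.\ centered variables. They have bounded fourth moments, and their variance $\sigma_N^2\ge\sigma_0^2$ is a weighted average of $\sigma^2$ over $E_K$. By the Berry--Esseen theorem, $\sqrt N\bar\epsilon_K/\sigma_N$ is uniformly asymptotically standard normal. Since $\sup_{E_K}\Delta\to0$, Chebyshev's inequality gives $\hat\sigma^2-\sigma_N^2=o_P(1)$. This proves the first claim.

If $\sigma$ is continuous at $x^*$, then $\sigma_N\to\sigma(x^*)$ in probability, because $E_K$ shrinks to $x^*$. This proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $x^0$ be the center of $\cX$, and let $\mu_0(x)=-\rho(x-x^0)$. This function belongs to $\cF$, with $M=I$, $J=0$ and $G_0=\rho$. Write $\P_\mu$ for the law of a run under $\mu$. For design points $X_1,X_2,\dots$, the chain rule for relative entropy gives
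\begin{equation}\label{eq:chain}
\KL(\P_{\mu_0}\|\P_\mu)=\tfrac12\,\E_{\mu_0}\sum_{j}\big(\mu(X_j)-\mu_0(X_j)\big)^2 .
\end{equation}

(a) Fix a coordinate $i$, with unit vector $e_i$, and put
\[
t=N^{-1/(2+2\gamma)},\qquad\delta=\frac{t^{\gamma+1/\beta_i}}{\beta_i2^{\beta_i}},\qquad x^1=x^0+\delta e_i .
\]
Let $\mu_1(x)=-\rho(x-x^1)$ on $x^1+Q_t$, and let $\mu_1=\mu_0$ elsewhere. For $y=x-x^1$, put $r=\max\{\rho(y),t\}$. Both $|y_i|$ and $\delta$ are at most $r^{1/\beta_i}$. Since $\beta_i\ge1$, the mean value theorem gives
\begin{equation}\label{eq:shift}
|\rho(y+\delta e_i)-\rho(y)|\le\beta_i\delta\,(2r^{1/\beta_i})^{\beta_i-1}\le\tfrac12t^\gamma r\le\tfrac12\min\{r,r^{1+\gamma}\}.
\end{equation}

For $y\notin Q_t$, we have $r=\rho(y)$. So \eqref{eq:shift} shows that $\mu_1\in\cF$ for large $N$, with optimal point $x^1$, with $G_0=\rho$, and with gap at least $\rho(x-x^1)/2$. For $y\in Q_t$, it shows that $|\mu_1-\mu_0|\le t^{1+\gamma}/2=N^{-1/2}/2$.

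By \eqref{eq:chain}, the relative entropy is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Consider the event $\{\hat x_i\ge x_i^0+\delta/2\}$ under $\mu_0$ and its complement under $\mu_1$. Their probabilities sum to at least $3/4$. So under one of the two functions, $|\hat x_i-x_i^*|\ge\delta/2$ with probability at least $3/8$. On that event, $\Delta(\hat x)\ge(\delta/2)^{\beta_i}/2$. Choosing $\beta_i=\beta_-$ gives the bound on the gap, and choosing $\beta_i=\beta_+$ gives the bound on the distance.

(b) Put $h=N^{-1/2}$. Let $\mu^{(N)}\in\cF$ be any sequence of functions with optimal value $h$. By uniformity, $\sqrt N\hat\mu$ converges to $\mathcal N(0,V)$ under $\mu_0$ and to $\mathcal N(1,V)$ under $\mu^{(N)}$. Relative entropy cannot increase under a measurable map, and it is lower semicontinuous under weak convergence. Hence
\begin{equation}\label{eq:lsc}
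\liminf_{N\to\infty}\KL(\P_{\mu_0}\|\P_{\mu^{(N)}})\ge\frac1{2V}.
\end{equation}
For $\mu^{(N)}=\mu_0+h$, the left side is at most $1/2$ by \eqref{eq:chain}. Thus $V\ge1$.

Now let $\gamma=0$. Divide each side of the box $x^0+Q_h$ into $n$ equal parts. Among the resulting $n^d$ disjoint boxes, choose a box $B$ that receives at most $N/n^d$ simulations in expectation under $\mu_0$. Let $x^B$ be its center. Define $\mu^{(N)}(x)=h-\rho(x-x^B)$ on $B$, and $\mu^{(N)}=\mu_0$ elsewhere.

On $B$, the gap of this function is $r:=\rho(x-x^B)$. Outside $B$, the gap is $h+\rho(x-x^0)$, and $r\ge hn^{-\beta_+}$. We have $\rho(x^B-x^0)\le h$ and $\rho(y+y')\le2^{\beta_+}\max\{\rho(y),\rho(y')\}$. Therefore, outside $B$,
\[
2^{-\beta_+}r\le h+\rho(x-x^0)\le2(2n)^{\beta_+}r .
\]
So $\mu^{(N)}\in\cF$ for large $N$, and its optimal value is $h$. Moreover, $|\mu^{(N)}-\mu_0|\le2h\1_B$, so \eqref{eq:chain} bounds the relative entropy by $2/n^d$. Now \eqref{eq:lsc} gives $V\ge n^d/4$.
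\end{proof}

\end{document}
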